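\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\HH}{\mathbb{H}}
\newcommand{\hl}{\underline{h}_n}
\newcommand{\hu}{\overline{h}_n}
\newcommand{\var}{\operatorname{var}}

\title{A Short Proof of the Adjustment for Bandwidth Snooping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence interval around a kernel estimate can undercover when the bandwidth is picked after inspecting the results. Armstrong and Koles\'ar showed that coverage is restored by a critical value determined by the kernel and the ratio of the extreme bandwidths. This paper gives a short proof of their theorem. When the range of bandwidths is wide, neither end of it affects the maximal $t$-statistic, so a crude Gaussian approximation is enough. One follows from Skorokhod's embedding and a variance calculation. The proof needs neither Sakhanenko's strong approximation nor Talagrand's inequality, and it uses extreme value theory only for the closed-form version of the critical value. It also weakens the condition on the smallest bandwidth to $n\hl\to\infty$.
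\end{abstract}

\section{Introduction}\label{sec:intro}

Researchers who use a kernel estimator usually try several bandwidths before deciding which one to report. An interval remains valid after such a search if it is part of a band that covers at all of these bandwidths at once. Let $\hat\theta(h)$ be an estimator of $\theta(h)$ at bandwidth $h$, with standard error $\hat\sigma(h)/\sqrt{nh}$, and put
\begin{equation*}
\hat Z_n(h)=\frac{\sqrt{nh}\,(\hat\theta(h)-\theta(h))}{\hat\sigma(h)},
\qquad
\hat M_n=\sup_{\hl\le h\le\hu}|\hat Z_n(h)|.
\end{equation*}
The band $\hat\theta(h)\pm c\,\hat\sigma(h)/\sqrt{nh}$ contains $\theta(h)$ throughout $[\hl,\hu]$ exactly when $\hat M_n\le c$. Theorem 3.1 of \citet{AK}, henceforth AK, says that $c$ can be taken to be a quantile of the supremum of $|\HH|$, where $\HH$ is a Gaussian process determined by the kernel. When $\hu/\hl\to\infty$, it also gives a closed-form alternative.

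AK's proof consists of three auxiliary theorems and fifteen lemmas. It draws on the strong approximation of \citet{Sak}, the concentration inequality of \citet{Tal}, and an absolute continuity theorem from \citet{PT}. When $\hu/\hl\to\infty$, it obtains both critical values by carrying an extreme value limit through a series of approximations.

This paper proves the theorem with five short lemmas. Let $Z_n(h)$ be the linear part of $\hat Z_n(h)$. The first three lemmas give the bound
\begin{equation}\label{eq:key}
|Z_n(h)-\HH(nh)|\le O_P(1)\,\bigl\{(nh)^{-1/10}+\eta(h)\bigr\},
\end{equation}
where the $O_P(1)$ factor does not depend on $h$, and $\eta$ is bounded and is $o(1/\sqrt{\log\log(1/h)})$ as $h\to0$. The bound is weak near both ends of a wide range of bandwidths, but the supremum is unlikely to be attained there. The fourth lemma shows this, and bounds the density of the Gaussian supremum. That settles the critical value that AK recommend. The fifth lemma computes the constants in the closed form.

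Apart from elementary facts about Brownian motion, the first four lemmas use only Skorokhod's embedding, symmetrization and Dudley's inequality. The fifth quotes Pickands' limit theorem for stationary Gaussian processes, as AK do. No result of AK is used.

Section~\ref{sec:lit} describes the sources of the argument, and Section~\ref{sec:simple} illustrates it in a special case. Section~\ref{sec:main} gives the assumptions and the theorem, and Section~\ref{sec:concl} sums up. The complete proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:cover} concerns the wording of one assumption.

\subsection{Related literature}\label{sec:lit}

The closest work is AK's own proof, which is the only earlier one we know of. The process $\HH$ and its stationarity in $\log h$ are due to them. We also keep their standardization of the influence function, their use of geometric blocks of bandwidths, and their removal of the largest bandwidths. Like them, we reduce a general kernel to partial sums by integrating by parts, following \citet{BR}.

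The other ideas also have precedents. \citet{Bha} embedded sums of outcomes, ordered by a regressor, in Brownian motion. Bounding the error of an embedding through its clock and the increments of Brownian motion goes back to \citet{Str}, and \citet{Sho} applied embedding to the theorem of \citet{DE}. Discarding an initial stretch of the sample is customary in proofs of that theorem. Inequality~\eqref{eq:key} is a weighted approximation in the sense of \citet{CCHM}, who used such bounds for standardized empirical processes. Replacing a limit law by an anti-concentration bound is the approach of \citet{CCK14}, and our proof of that bound is the one in \citet{CCK15}, which rests on an observation of \citet{Ylv}.

Our contribution is to show that these elementary tools suffice for AK's theorem. Removing the smallest bandwidths makes a sharp coupling unnecessary, and a single i.i.d.\ sum controls the randomness of both the design and the embedding.

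\section{The argument in a simple case}\label{sec:simple}

This section is informal, and the proof does not rely on it. Let $X_i$ be uniform on $[0,1]$, and let $\xi_i$ be bounded, with mean zero and variance one given $X_i$. For the uniform kernel, the $t$-statistic is $S(nh)/\sqrt{nh}$, where $S(t)=\sum_i\xi_iI(nX_i\le t)$.

Embed the $\xi_i$ in a Brownian motion $B$ in increasing order of $X_i$, and let $\tau_i$ be the time spent on observation $i$. Then
\begin{equation*}
S(t)=B(\tau(t)),\qquad \tau(t)=\sum_{i=1}^n\tau_iI(nX_i\le t).
\end{equation*}
Under their original labels, the pairs $(X_i,\tau_i)$ are i.i.d. So $\tau(t)$ has mean $t$ and variance $O(t)$, and $S(t)/\sqrt t$ differs from $B(t)/\sqrt t$ by a negative power of $t$.

If $T=\log(\hu/\hl)$ is bounded, nothing more is needed. If $T\to\infty$, the supremum has size $\sqrt{\log T}$, and we need accuracy $o(1/\sqrt{\log T})$, which may fail near $\hl$. Remove from each end a piece of length $T^\gamma$ on the $\log h$ scale, with $\gamma$ small. The supremum over these pieces has size $\sqrt{\gamma\log T}$, too small to matter. On what remains, $nh\ge\exp(T^\gamma)$, and every negative power of $nh$ is small enough.

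\section{General setup and main result}\label{sec:main}

The observations $(X_i,W_i)$, $i=1,\dots,n$, are i.i.d., with $X_i$ real. As in AK, the bandwidth limits $0<\hl\le\hu$ are nonrandom. Let $h_{\max}=\sup_n\hu$, and let
\begin{equation*}
L(t)=\log\log(t\vee e^e),\qquad a_n=\sqrt{L(\hu/\hl)}.
\end{equation*}
A class of functions has \emph{polynomial covering numbers} if, for some $C$, it can be covered by $C\delta^{-C}$ balls of $L_1(Q)$-radius $\delta$, for all $\delta\in(0,1]$ and all finitely supported probability measures $Q$. The following are AK's assumptions, with $h$ ranging over $(0,h_{\max}]$.

\begin{assumption}\label{as:lin}
There are a function $\psi$ and a kernel $k$ such that $\psi(W_i,h)k(X_i/h)$ has mean zero and variance $h$, and
\begin{equation*}
\sup_{\hl\le h\le\hu}|\hat Z_n(h)-Z_n(h)|=o_P(1/a_n),
\quad\text{where}\quad
Z_n(h)=\frac1{\sqrt{nh}}\sum_{i=1}^n\psi(W_i,h)k(X_i/h).
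\end{equation*}
\end{assumption}

\begin{assumption}\label{as:reg}
\leavevmode
\begin{itemize}
\item[(i)] $k$ is even, bounded, and zero outside $[-A,A]$. Its derivative on $(0,A)$ is bounded and uniformly continuous, and $\int k\ne0$.
\item[(ii)] $\psi(W_i,h)k(X_i/h)$ is bounded uniformly in $h$, and $|X_i|$ has a density $f$. Let $\mu(t)$ and $v(t)$ be the mean and variance of $\psi(W_i,0)$ given $|X_i|=t$. Then $f(0)>0$, $v(0)>0$, and each of
\begin{equation*}
|f(t)-f(0)|,\quad|\mu(t)-\mu(0)|,\quad|v(t)-v(0)|,\quad|\{\psi(W_i,t)-\psi(W_i,0)\}k(X_i/t)|
\end{equation*}
is at most $\ell(t)$, for a nonrandom $\ell$ with $\ell(t)L(1/t)\to0$ as $t\to0$.
\item[(iii)] The classes $\{k(x/h)\}_h$ and $\{\psi(w,h)k(x/h)\}_h$ have polynomial covering numbers.
\end{itemize}
\end{assumption}

Bounds on random quantities are understood to hold for all $h$ on one set of probability one, to which we restrict the sample space. Suprema are taken to be measurable, and $k(A)$ denotes the limit from the left.

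AK word part (iii) in terms of the factors $\psi$ and $k$, and refer to their Appendix A for its meaning. The condition stated there, and used in their proof, is on the products, as above. The condition on the factors implies it whenever $\psi$ is bounded or $k$ is piecewise polynomial, which includes every kernel they tabulate. Outside these cases, the condition on the factors alone does not imply the conclusion of the theorem. Appendix~\ref{app:cover} proves both statements.

Let $\HH$ be the continuous centered Gaussian process on $(0,\infty)$ with
\begin{equation*}
E\,\HH(h)\HH(h')=\frac{\int k(u/h)k(u/h')\,du}{\sqrt{hh'}\int k(u)^2\,du}.
\end{equation*}
For $\alpha\in(0,1)$, write $c_{1-\alpha}(t,k)$ for the $1-\alpha$ quantile of $\sup_{1\le h\le t}|\HH(h)|$. Define
\begin{equation*}
c_1(k)=\frac{Ak(A)^2}{\sqrt\pi\int k(u)^2\,du},\qquad
c_2(k)=\frac1{2\pi}\left(\frac{\int\{uk'(u)+k(u)/2\}^2\,du}{\int k(u)^2\,du}\right)^{1/2},
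\end{equation*}
and set $b(t,k)=\log c_1(k)+\frac12\log\log\log t$ when $k(A)\ne0$, and $b(t,k)=\log c_2(k)$ otherwise.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lin} and~\ref{as:reg} hold, with $\hl\to0$, $\hu$ bounded and $n\hl\to\infty$. Then
\begin{equation}\label{eq:cover}
P\Bigl(|\hat\theta(h)-\theta(h)|\le c_{1-\alpha}(\hu/\hl,k)\,\hat\sigma(h)/\sqrt{nh}\ \text{ for all }h\in[\hl,\hu]\Bigr)\to1-\alpha.
\end{equation}
When $\hu/\hl\to\infty$, the same is true with the critical value
\begin{equation}\label{eq:evcv}
\sqrt{2\log\log(\hu/\hl)}+\frac{b(\hu/\hl,k)-\log\bigl(-\frac12\log(1-\alpha)\bigr)}{\sqrt{2\log\log(\hu/\hl)}}.
\end{equation}
\end{theorem}

AK assume $n\hl/[(\log\log n)(\log\log\log n)]^2\to\infty$, which implies $n\hl\to\infty$. Verifying Assumption~\ref{as:lin} for a particular estimator may still require more than our condition.

Their Corollary 3.1, on coverage of $\theta(0)$, follows at once. If $\sqrt{nh}\,|\theta(h)-\theta(0)|/\hat\sigma(h)$ is $o_P(1/a_n)$ uniformly on $[\hl,\hu]$, then Assumption~\ref{as:lin} holds with $\theta(0)$ in place of $\theta(h)$, and so does the theorem.

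\section{Conclusion}\label{sec:concl}

The snooping adjustment requires a Gaussian approximation that is accurate in the middle of the bandwidth range and has bounded error at its ends. Skorokhod's embedding supplies one as soon as $n\hl\to\infty$. A bound on the density of the Gaussian supremum then gives correct coverage, whether or not the ratio of the bandwidths stays bounded.

\appendix
\part*{\LARGE Appendix}

\section{Proof of Main Result}\label{app:proof}

Below, $C$ is a finite constant that does not depend on $n$, $h$ or $j$ and may change between appearances. The standard normal density and distribution function are $\varphi$ and $\Phi$. We drop the index $i$ for a generic observation. For a Brownian motion $B$, the reflection principle gives
\begin{equation}\label{eq:refl}
P\Bigl(\sup_{s\le t}|B(s)|>x\sqrt t\Bigr)\le2e^{-x^2/2},\qquad x\ge0.
\end{equation}

We may assume that
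\begin{equation*}
X\ge0,\qquad A=1,\qquad h_{\max}=1,\qquad\int_0^1k(u)^2\,du=1.
\end{equation*}
To arrange this, replace $X$ by $|X|/(Ah_{\max})$, $h$ by $h/h_{\max}$ and $k(u)$ by a multiple of $k(Au)$, and rescale $\psi$ so that $Z_n$ is unchanged. The assumptions, the law of $\HH$ and the constants $c_1,c_2$ are all preserved. Since $f$ is bounded near zero, $P(X\le h)\le Ch$ for every $h>0$.

\subsection{Standardizing the Influence Function}

\begin{lemma}\label{lem:std}
There are $x_0\in(0,1)$ and a bounded function $\xi$ of $(X,W)$ such that
\begin{equation}\label{eq:xi}
E[\xi\mid X]=0,\qquad E[\xi^2I(X\le x)]=x\wedge x_0\quad(x\ge0),
\end{equation}
and such that the functions
\begin{equation*}
\rho_h(X,W)=\{\psi(W,h)-\xi I(h\le x_0)\}k(X/h),\qquad0<h\le1,
\end{equation*}
satisfy $\|\rho_h\|_\infty L(1/h)\to0$ as $h\to0$.
\end{lemma}

\begin{proof}
Put $Y=\psi(W,0)$. By Assumption~\ref{as:reg}(ii), $|Yk(X/h)|\le C$ for all small $h$. Taking $h=X/u_0$, where $u_0\in(0,1)$ and $k(u_0)\ne0$, shows that $Y$ is bounded when $X$ is small.

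The difference between $Yk(X/h)$ and $\psi(W,h)k(X/h)$ is at most $\ell(h)I(X\le h)$. So, as $h\to0$, Assumption~\ref{as:lin} gives
\begin{align*}
0&=\lim h^{-1}E[Yk(X/h)]=\mu(0)f(0)\textstyle\int_0^1k,\\
1&=\lim h^{-1}E[Y^2k(X/h)^2]=\{v(0)+\mu(0)^2\}f(0).
\end{align*}
Hence $\mu(0)=0$ and $v(0)f(0)=1$. For small enough $x_0$, the variable
\begin{equation*}
\xi=\frac{Y-\mu(X)}{\sqrt{v(X)f(X)}}\,I(X\le x_0)
\end{equation*}
is therefore bounded, satisfies \eqref{eq:xi}, and has $|\xi-Y|\le C\ell(X)$ when $X\le x_0$. For $h\le x_0$ this gives $\|\rho_h\|_\infty L(1/h)\le C\sup_{0<t\le h}\ell(t)L(1/t)$, which tends to zero.
\end{proof}

\subsection{Bounding the Remainder}

We use two textbook inequalities. Let $\varepsilon_i$ be independent random signs, independent of the data.

\emph{Symmetrization} \citep[Lemma 2.3.1]{VW}. For a class of mean-zero functions $g$,
\begin{equation*}
E\sup_g\Bigl|\sum_ig(X_i,W_i)\Bigr|\le2E\sup_g\Bigl|\sum_i\varepsilon_ig(X_i,W_i)\Bigr|.
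\end{equation*}

\emph{Dudley's inequality} \citep[Theorem 8.1.6]{Ver}. Give $\mathbb R^N$ the norm $(N^{-1}\sum_i g_i^2)^{1/2}$. Let $G\subset\mathbb R^N$ contain $0$, lie in the ball of radius $\lambda$ about $0$, and have covering numbers $\mathcal N(\delta)$. For each $u\ge0$, with probability at least $1-2e^{-u^2}$,
\begin{equation*}
\sup_{g\in G}\Bigl|\sum_{i=1}^N\varepsilon_ig_i\Bigr|\le C\sqrt N\Bigl(\int_0^\lambda\sqrt{\log\mathcal N(\delta)}\,d\delta+u\lambda\Bigr),
\end{equation*}
where $C$ is universal.

\begin{lemma}\label{lem:rem}
There is a bounded function $\eta>0$ on $(0,1]$, bounded away from zero on $[x_0,1]$, such that $\eta(h)\sqrt{L(1/h)}\to0$ as $h\to0$ and
\begin{equation*}
\sup_{1/n\le h\le1}\frac{|\sum_{i=1}^n\rho_h(X_i,W_i)|}{\eta(h)\sqrt{nh}}=O_P(1).
\end{equation*}
\end{lemma}

\begin{proof}
Each $\rho_h$ has mean zero and vanishes for $X>h$. Because $\xi$ is bounded, Assumption~\ref{as:reg} shows that the class $\{\rho_h\}\cup\{0\}$ is uniformly bounded and has polynomial covering numbers. Since $\|g\|_{L_2(Q)}^2\le\|g\|_\infty\|g\|_{L_1(Q)}$, its $L_2(Q)$ covering numbers, and those of its subsets, are at most $(2+1/\delta)^C$.

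For $j\ge1$ put $h_j=e^{1-j}$, $I_j=(h_{j+1},h_j]$, and
\begin{equation*}
\lambda_j=\frac1j+\sup_{h\in I_j}\|\rho_h\|_\infty,\qquad\eta_j=\lambda_j\sqrt{\log(j+1)}.
\end{equation*}
Let $\eta=\eta_j$ on $I_j$. Lemma~\ref{lem:std} gives $\lambda_j\log j\to0$, so $\eta$ has the stated size. From now on $j$ ranges over the indices with $nh_j\ge1$. Let
\begin{equation*}
N_j=\#\{i:X_i\le h_j\},\qquad D_j=\sup_{h\in I_j}\Bigl|\sum_i\varepsilon_i\rho_h(X_i,W_i)\Bigr|.
\end{equation*}

Condition on the data, and apply Dudley's inequality to the $N_j$ observations with $X_i\le h_j$. The entropy integral is at most $C\lambda_j\sqrt{\log(2+1/\lambda_j)}\le C\eta_j$. With $u=s\sqrt{\log(j+1)}$ and $s\ge2$, we get
\begin{equation*}
P\bigl(D_j>Cs\,\eta_j\sqrt{N_j}\text{ for some }j\bigm|\text{data}\bigr)\le2\sum_{j\ge1}(j+1)^{-s^2}\le8\cdot2^{-s^2}.
\end{equation*}
Integrating over $s$ and then over the data yields
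\begin{equation*}
E\max_j\frac{D_j}{\eta_j\sqrt{nh_j}}\le C\Bigl(E\max_j\frac{N_j}{nh_j}\Bigr)^{1/2}.
\end{equation*}
The mean and variance of $N_j$ are at most $Cnh_j$. The last expectation is thus at most $C+C\sum_j(nh_j)^{-1/2}$, and this geometric sum is bounded. Symmetrization, applied to the functions $\rho_h/(\eta_j\sqrt{nh_j})$ with $h\in I_j$, completes the proof, since $h_j\le eh$ on $I_j$.
\end{proof}

\subsection{Gaussian Approximation}

We use \emph{Skorokhod's embedding} in the following form \citep[Lemmas 14.4 and 14.5]{Kal}. For each mean-zero law $\nu$ there is a law for a random interval containing $0$, depending measurably on $\nu$, such that the first time $\tau$ at which an independent Brownian motion $B$ hits an endpoint satisfies
\begin{equation*}
B(\tau)\sim\nu,\qquad E\tau=\int y^2\,d\nu,\qquad E\tau^2\le4\int y^4\,d\nu.
\end{equation*}

\begin{lemma}\label{lem:emb}
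Let $S(t)=\sum_{i=1}^n\xi_iI(nX_i\le t)$. For each $n$ there is a Brownian motion $B$, on an extension of the probability space, such that
\begin{equation*}
\sup_{0\le t\le nx_0}\frac{|S(t)-B(t)|}{(1+t)^{2/5}}=O_P(1).
\end{equation*}
\end{lemma}

\begin{proof}
Take $B$ independent of $X_1,\dots,X_n$. Embed the conditional laws of $\xi_i$ given $X_i$ one after another, in increasing order of $X_i$. Let $\xi_i'$ be the increment of $B$ and $\tau_i$ the time used for observation $i$. By the strong Markov property, the pairs $(\xi_i',\tau_i)$ are independent given $X_1,\dots,X_n$, and the law of each is a fixed function of its own $X_i$. So the triples $(X_i,\xi_i',\tau_i)$ are i.i.d., and $(X_i,\xi_i')$ is distributed as $(X_i,\xi_i)$. We may take $\xi_i'=\xi_i$, by adjoining $B$ and the $\tau_i$ to the original sample according to their conditional law given these pairs. Then
\begin{equation*}
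S(t)=B(\tau(t)),\qquad\tau(t)=\sum_{i=1}^n\tau_iI(nX_i\le t).
\end{equation*}

By \eqref{eq:xi}, $E\tau(t)=t\wedge nx_0$ and $\var\tau(t)\le4nE[\xi^4I(nX\le t)]\le Ct$. Hence
\begin{equation*}
V^2=\sum_{j\ge1}j^{-6}\{\tau(j^4)-E\tau(j^4)\}^2
\end{equation*}
has expectation at most $C$. Since $\tau(t)$ is nondecreasing, $|\tau(t)-E\tau(t)|\le(V+4)j^3$ for $(j-1)^4\le t\le j^4$. Therefore
\begin{equation}\label{eq:clock}
|\tau(t)-t|\le8(V+4)(1+t)^{3/4},\qquad0\le t\le nx_0.
\end{equation}

For integers $0\le i<j$, the ratio $\sup_{i\le s\le j}|B(s)-B(i)|/\sqrt{(j-i)\log(1+j)}$ exceeds $3$ with probability at most $2(1+j)^{-9/2}$, by \eqref{eq:refl}. These probabilities are summable over all pairs. By the Borel--Cantelli lemma, the supremum $\Lambda$ of the ratios is finite, and its law does not depend on $n$. Rounding to integers gives
\begin{equation*}
|B(s)-B(t)|\le2\Lambda\sqrt{(2+|s-t|)\log(2+s+t)},\qquad s,t\ge0.
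\end{equation*}
Take $s=\tau(t)$, and use \eqref{eq:clock} and $3/8<2/5$.
\end{proof}

To pass from partial sums to the kernel $k$, define
\begin{equation}\label{eq:K}
\mathcal KF(t)=\frac1{\sqrt t}\Bigl\{k(1)F(t)-\int_0^1F(tu)k'(u)\,du\Bigr\},
\quad\text{so that}\quad
|\mathcal KF(t)|\le\frac C{\sqrt t}\sup_{s\le t}|F(s)|.
\end{equation}
Integration by parts gives\footnote{If the value assigned to $k$ at $1$ differs from its left limit, the first identity holds up to $C/\sqrt{nh}$, because the $X_i$ are almost surely distinct. The first term of \eqref{eq:key} absorbs this error.}
\begin{equation*}
\mathcal KS(nh)=\frac1{\sqrt{nh}}\sum_{i=1}^n\xi_ik(X_i/h),\qquad
\mathcal KB(t)=\frac1{\sqrt t}\int_0^tk(s/t)\,dB(s).
\end{equation*}
The second process is continuous and has the covariance of $\HH$, so we take $\HH=\mathcal KB$. Its law is unchanged when its argument is multiplied by a positive constant.

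For $1/n\le h\le x_0$,
\begin{equation*}
Z_n(h)-\HH(nh)=\mathcal K(S-B)(nh)+\frac1{\sqrt{nh}}\sum_{i=1}^n\rho_h(X_i,W_i).
\end{equation*}
Uniformly in $h$, the first term is $O_P(1)(nh)^{-1/10}$ by Lemma~\ref{lem:emb} and \eqref{eq:K}, and the second is $O_P(1)\eta(h)$ by Lemma~\ref{lem:rem}. For $x_0<h\le1$, Lemma~\ref{lem:rem} bounds $Z_n(h)$ itself, the supremum of $|\HH(nh)|$ is $O_P(1)$ by scale invariance, and $\eta$ is bounded away from zero. This proves \eqref{eq:key} for all $h\in[1/n,1]$.

\subsection{The Supremum of the Gaussian Process}

Let $M(T)=\sup_{1\le h\le e^T}|\HH(h)|$.

\begin{lemma}\label{lem:sup}
\leavevmode
\begin{itemize}
\item[(a)] For every $T\ge0$, $M(T)$ has a density, which is at most $1+x$ at $x\ge0$.
\item[(b)] For some $C_0\ge1$, $P\bigl(\frac12\sqrt{\log T}\le M(T)\le C_0\sqrt{\log T}\bigr)\to1$ as $T\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take finitely many bandwidths, and list the variables $\pm\HH(h)$ without repetition as $\zeta_1,\dots,\zeta_m$, with correlations $r_{ij}$. Ties have probability zero, and the vector $(\zeta_j-r_{ij}\zeta_i)_j$ is independent of $\zeta_i$. So $\max_i\zeta_i$ has density $\varphi(x)p(x)$, where
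\begin{equation*}
p(x)=\sum_iP\bigl(\zeta_j-r_{ij}\zeta_i\le(1-r_{ij})x\text{ for all }j\bigr).
\end{equation*}
This function is nondecreasing, so $1\ge\int_x^\infty\varphi p\ge p(x)\{1-\Phi(x)\}$. For $x\ge0$ the density is therefore at most $\varphi(x)/\{1-\Phi(x)\}\le1+x$. Let the finite sets increase to a dense subset of $[1,e^T]$. The maxima converge to $M(T)$, and the resulting bound on the probability of each open interval passes to the limit.

(b) By \eqref{eq:K} and \eqref{eq:refl}, $P(M(1)>x)\le2e^{-x^2/C}$. Scale invariance and a union bound give $P(M(T)>x)\le2(T+1)e^{-x^2/C}$, which proves the upper bound.

For the lower bound, choose $q>1$ with $\int_{1/q}^1k^2=1/2$. Given $B$ up to time $q^{j-1}$, the variable $\HH(q^j)$ is normal with variance $1/2$. Whatever its conditional mean, it lies in $[-x,x]$ with conditional probability at most $\Phi(\sqrt2x)$. Thus $P(M(T)\le x)\le\Phi(\sqrt2x)^{\lfloor T/\log q\rfloor}$. At $x=\frac12\sqrt{\log T}$ this tends to zero, because $1-\Phi(\sqrt2x)=T^{-1/4+o(1)}$.
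\end{proof}

The next lemma is needed only for the critical value \eqref{eq:evcv}. It uses the two-sided form of the theorem of \citet{Pic}; see \citet{Sel}, or Theorem A(iv) of \citet{THP} after a linear change of time. Let $U$ be a continuous, centered, stationary Gaussian process with covariance function $r$. Suppose that $|r(t)|<1$ for $t\ne0$, that $r(t)\log t\to0$ as $t\to\infty$, and that $r(t)=1-d|t|^\beta+o(|t|^\beta)$ as $t\to0$, where $d>0$ and $\beta\in\{1,2\}$. Then, with $u_T=\sqrt{2\log T}$, $\mathcal P_1=1$ and $\mathcal P_2=1/\sqrt\pi$,
\begin{equation}\label{eq:pick}
P\Bigl(\sup_{0\le t\le T}|U(t)|\le u_T+\frac{x+b_T}{u_T}\Bigr)\to\exp(-2e^{-x}),
\qquad
b_T=\log\frac{d^{1/\beta}\mathcal P_\beta\,u_T^{2/\beta-1}}{\sqrt{2\pi}}.
\end{equation}

\begin{lemma}\label{lem:ev}
The limit \eqref{eq:pick} holds for $U(t)=\HH(e^t)$, with $b_T=b(e^T,k)$.
\end{lemma}

\begin{proof}
Put $g(s)=e^{-s/2}k(e^{-s})$ for $s>0$. Then $\int_0^\infty g^2=1$, $|g(s)|+|g'(s)|\le Ce^{-s/2}$, and $r(t)=\int_0^\infty g(s)g(s+t)\,ds$ for $t\ge0$. In particular $|r(t)|\le Ce^{-t/2}$. This rules out $|r(t)|=1$ for $t\ne0$, since that equality would extend to all multiples of $t$. As $t\downarrow0$, dominated convergence gives
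\begin{equation*}
2\{1-r(t)\}=\int_0^tg^2+\int_0^\infty\{g(s+t)-g(s)\}^2\,ds=\int_0^tg^2+t^2\int_0^\infty(g')^2+o(t^2).
\end{equation*}
If $k(1)\ne0$, then $\beta=1$ and $d=k(1)^2/2$, so $e^{b_T}=d\sqrt{(\log T)/\pi}=c_1(k)\sqrt{\log T}$. If $k(1)=0$, then $\int_0^tg^2=O(t^3)$. In that case $\beta=2$ and
\begin{equation*}
2d=\int_0^\infty(g')^2=\int_0^1\{uk'(u)+k(u)/2\}^2\,du,
\end{equation*}
which is positive because $g$ is not constant. So $e^{b_T}=\sqrt{2d}/(2\pi)=c_2(k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $T_n=\log(\hu/\hl)$ and $M_n=\sup_{\hl\le h\le\hu}|\HH(nh)|$, which is distributed as $M(T_n)$. For large $n$ we have $[\hl,\hu]\subset[1/n,1]$. By \eqref{eq:key} and Assumption~\ref{as:lin}, uniformly on $[\hl,\hu]$,
\begin{equation}\label{eq:err}
|\hat Z_n(h)-\HH(nh)|\le O_P(1)\{(nh)^{-1/10}+\eta(h)\}+o_P(1/a_n).
\end{equation}
We first show that
\begin{equation}\label{eq:close}
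\hat M_n-M_n=o_P(1/a_n).
\end{equation}
Passing to subsequences, it is enough to treat bounded $T_n$ and $T_n\to\infty$. If $T_n$ is bounded, then $a_n$ is bounded, $\hu\to0$ and $n\hl\to\infty$, so \eqref{eq:err} gives \eqref{eq:close}.

Suppose $T_n\to\infty$, so that eventually $a_n=\sqrt{\log T_n}$. Put $\gamma=(4C_0)^{-2}$, and split $[\hl,\hu]$ into the middle interval $[\hl\exp(T_n^\gamma),\,\hu\exp(-T_n^\gamma)]$ and two end intervals. In the middle, $nh\ge\exp(T_n^\gamma)$ and $L(1/h)\ge\gamma a_n^2$, so the error in \eqref{eq:err} is uniformly $o_P(1/a_n)$. At the ends it is uniformly $O_P(1)$.

By Lemma~\ref{lem:sup}(b), with probability tending to one, $M_n\ge a_n/2$ while $|\HH(nh)|\le C_0\sqrt\gamma\,a_n=a_n/4$ on both end intervals. Then $|\hat Z_n|$ is at most $a_n/4+O_P(1)$ at the ends, and its supremum over the middle is at least $a_n/2-o_P(1)$. So, with probability tending to one, both $M_n$ and $\hat M_n$ equal the corresponding suprema over the middle interval. This proves \eqref{eq:close}.

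Next, for any $\epsilon,K>0$ and any $x$, Lemma~\ref{lem:sup}(a) and $a_n\ge1$ give
\begin{align*}
|P(\hat M_n\le x)-P(M_n\le x)|
&\le P(|\hat M_n-M_n|>\epsilon/a_n)+P(|M_n-x|\le\epsilon/a_n)\\
&\le P(|\hat M_n-M_n|>\epsilon/a_n)+P(M_n>Ka_n)+2\epsilon(1+K).
\end{align*}
By Lemma~\ref{lem:sup}(b) and the monotonicity of $M(T)$, we have $M_n=O_P(a_n)$. Letting $n\to\infty$, then $\epsilon\to0$, then $K\to\infty$, we obtain
\begin{equation*}
\sup_x|P(\hat M_n\le x)-P(M_n\le x)|\to0.
\end{equation*}
At $x=c_{1-\alpha}(\hu/\hl,k)$ we have $P(M_n\le x)=1-\alpha$, because $M_n$ has a density. This proves \eqref{eq:cover}. If $T_n\to\infty$ and $x$ is the value \eqref{eq:evcv}, then $P(M_n\le x)\to1-\alpha$ by Lemma~\ref{lem:ev}. This proves the second assertion.\qed

\section{The covering number condition}\label{app:cover}

This appendix justifies the comments after Assumption~\ref{as:reg}, and plays no part in Appendix~\ref{app:proof}. Suppose that, in place of part (iii), the classes $\{\psi(w,h)\}_h$ and $\{k(x/h)\}_h$ each have polynomial covering numbers.

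\paragraph{When the products inherit the condition.}
If $\psi$ is bounded, part (iii) follows from the triangle inequality. Now let $\psi$ be arbitrary and $k$ piecewise polynomial. For some $m$, the class $\{\psi(\cdot,h)\}_h$ is covered by $m$ unit balls in every $L_1(Q)$. It cannot have $m+1$ members that are pairwise more than $(m+1)^2$ apart in supremum norm. Otherwise, with $Q$ uniform on one witnessing point for each pair, they would be pairwise more than $2$ apart in $L_1(Q)$.

The bandwidths therefore fall into at most $m$ groups, on each of which $\psi(\cdot,h)-\phi$ is uniformly bounded for a fixed function $\phi$. Write $\psi k=(\psi-\phi)k+\phi k$. The first term is covered by the bounded case. The second is uniformly bounded, being a difference of bounded terms. It forms a VC-subgraph class because $k$ is piecewise polynomial, and so it has polynomial covering numbers \citep[Section 2.6]{VW}.

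\paragraph{Why the factors are not enough in general.}
Let $X$ be uniform on $[0,1]$, let $\varepsilon$ be an independent random sign, and let $W=(X,\varepsilon)$ and $\hu=1$. Partition $[3/4,1)$ into consecutive intervals $J_1,J_2,\dots$. Let $\chi_l$ be smooth with values in $[0,1]$, and positive exactly on the interior of $J_l$. Take $k$ even, equal to $1$ on $[0,1/2]$, decreasing smoothly to $0$ at $3/4$, and equal to $\omega_l^{-2}\chi_l(u)\sin(\omega_lu)$ on $J_l$. Here $\omega_l\uparrow\infty$ and $\omega_l\ge1+\|\chi_l'\|_\infty$, so $k$ is continuously differentiable. As $k$ has bounded variation, $\{k(x/h)\}_h$ has polynomial covering numbers \citep[Lemma 22]{NP}.

Let $\phi=\omega_l^2$ on $J_l$ and $\phi=0$ elsewhere. For $h\le1$ we have $x/h\ge x$, and hence $|\phi(x)k(x/h)|\le1$. Put
\begin{equation*}
\psi(W,h)=\varepsilon\{\kappa(h)I(X\le1/2)+\phi(X)I(h>1/2)\},
\end{equation*}
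with $\kappa(h)>0$ chosen so that $\psi(W,h)k(X/h)$ has variance $h$. The function $\kappa$ is bounded, and is constant for $h\le1/2$. With $\hat Z_n=Z_n$, Assumption~\ref{as:lin}, parts (i) and (ii) of Assumption~\ref{as:reg}, and the condition on the factors all hold.

Fix $l$ and $s\ge0$, and let $1/h=1+s/\omega_l$. As $\omega_l\to\infty$, the function $\phi(x)k(x/h)$ differs from $\chi_l(x)\sin((\omega_l+s)x)$ by $o(1)$ in $L_2(J_l)$, whatever the later frequencies are. By the Riemann--Lebesgue lemma, the squared distance between the functions for $s$ and $s'$ tends to $\int\chi_l(x)^2\{1-\cos((s-s')x)\}\,dx$. This exceeds $\|\chi_l\|_2^2/2$ when $|s-s'|$ is large.

Choose $m_l$ with $\|\chi_l\|_2\sqrt{\log m_l}\ge l$. For $\omega_l$ large enough, there are then $m_l$ bandwidths in $(1/2,1]$ at which the variables $\psi(W,h)k(X/h)$ are pairwise at least $\|\chi_l\|_2/2$ apart in $L_2$. At these bandwidths, $Z_n$ converges in law to a Gaussian vector with unit variances. Its maximum has mean at least $l/C$ by Sudakov's inequality \citep[Theorem 7.4.1]{Ver}, and variance at most one by the Gaussian Poincar\'e inequality. Since $l$ is arbitrary, $\sup_{1/2\le h\le1}|Z_n(h)|\to\infty$ in probability. If $\hl\to0$ slowly enough, the probability in \eqref{eq:cover} therefore tends to zero.

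\end{document}
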